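# The end of the Krylov chain in the Rosenzweig–Porter model: a transition at γ = 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at what energy, and how fast, the Krylov chain of the $N\times N$ Rosenzweig–Porter model comes to an end. We treat the real model with Gaussian diagonal and fixed $\gamma>1$, started from a basis state or a thermofield double state at fixed temperature. We prove that the answer changes at $\gamma=4/3$, inside the fractal phase. Below this value, the last diagonal Lanczos coefficient is asymptotically Gaussian. Above it, the coefficient is of order $N^{-1/3}$ and follows Chernoff's distribution. We also obtain limit laws for the geometric mean of the last $M$ hoppings, for $\ln^6N\le M\le N/\ln^{11}N$. For $\gamma>4/3$, the square-root descent predicted by the density of states fails within $N^{1/3}$ sites of the end. It gives way to a quadratic descent with a random prefactor, down to the distance $N^{1-\gamma/2}$. This terminal layer forces the log-variance of the whole Lanczos sequence to be at least of order $N^{-2/3}$, and it develops Burgers shocks when the inverse temperature varies on the scale $N^{2/3}$.

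*Introduction:* The Lanczos algorithm turns a Hamiltonian and an initial state into a chain with site energies $a_n$ and hoppings $b_n$. Bhattacharjee and Nandy [1] used this chain to probe the Rosenzweig–Porter (RP) model, whose ergodic, fractal and localized phases meet at $\gamma=1$ and $\gamma=2$ [2]. They proposed a $q$-logarithmic bulk profile for $b_n^2$, which vanishes linearly at the end of the chain. They also observed that the Krylov vectors most sensitive to $\gamma$ are the last ones. This raises two questions. At what energy does the chain end? How close to the end does the smooth profile remain valid?

Earlier results do not answer them. The relations between Lanczos coefficients and the density of states (DOS) concern the bulk of the chain [3], and the asymptotics of discrete orthogonal polynomials in Ref. [4] assume regularly spaced nodes. The far end is understood for Gaussian $\beta$-ensembles, whose coefficients are independent [5,6]. A transition in the occupation of the last site was recently found for circular ensembles [7]. All these spectra are rigid. The RP spectrum is rigid only below the Thouless energy $N^{1-\gamma}$, and fluctuates like independent points above it [8,9].

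We show that the end of the chain is governed by these fluctuations. The results are stated below and proved in the Supplemental Material (SM).

*Rosenzweig–Porter model:* Let
$$H=A+N^{-\gamma/2}B,\qquad \gamma>1\text{ fixed}.$$
Here $A$ is diagonal with independent standard Gaussian entries $A_i$. The independent GOE matrix $B$ has diagonal variance $1$ and off-diagonal variance $1/2$. We write $E_j,|\psi_j\rangle$ for the eigenpairs of $H$, $\chi$ for its characteristic polynomial, and $\Lambda=\ln N$. The symbol $\Rightarrow$ denotes convergence in law, and "w.h.p." means with probability tending to one.

Except in Theorem 3, the initial state is any unit vector, possibly depending on $H$, such that
$$\min_j|\langle\psi_j|K_0\rangle|\ge e^{-\Lambda^2}\quad\text{w.h.p.}\tag{1}$$
This covers both choices made in Ref. [1]. One is the basis state $(1,0,\dots,0)^{\intercal}$; see SM2. The other is the thermofield double (TFD) state, with amplitudes proportional to $e^{-\beta E_j/2}$ for fixed $\beta$.

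*Tridiagonalization from the far end:* The Krylov basis satisfies
$$H|K_n\rangle=b_n|K_{n-1}\rangle+a_n|K_n\rangle+b_{n+1}|K_{n+1}\rangle,\qquad b_0=b_N=0.$$
The corner entry of the resolvent is $\langle K_0|(z-H)^{-1}|K_{N-1}\rangle=b_1\cdots b_{N-1}/\chi(z)$. Its residues give the classical formula [11] for the spectral measure of the last Krylov vector:
$$\nu\propto\sum_je^{-2v_j}\delta_{E_j},\qquad v_j=\ln|\chi'(E_j)|+\ln|\langle\psi_j|K_0\rangle|.\tag{2}$$
The recurrence coefficients of $\nu$ are the Lanczos coefficients in reverse order. In particular, $a_{N-1}$ is the mean of $\nu$, and
$$b_{N-1}\cdots b_{N-M}=\min\{\|p\|_{L^2(\nu)}:\ p\text{ monic of degree }M\}.\tag{3}$$

The following picture explains the scales. By (2), the chain ends near the minimum of the logarithmic potential of the spectrum. The mean potential is approximately $NE^2/2$. The diagonal disorder adds a Brownian term of size $\sqrt{N|E|}$, and the two balance at $|E|\sim N^{-1/3}$. The GOE term smooths the Brownian path on the scale $N^{1-\gamma}$, so the roughness is visible precisely when $\gamma>4/3$.

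We therefore introduce two energy scales and two lengths along the chain:
$$\ell_0=\sqrt{2\pi}\,N^{-1/3},\quad M_0=\pi N^{1/3},\qquad \ell_1=\sqrt{\pi/8}\,N^{1-\gamma},\quad M_1=\tfrac\pi2N^{1-\gamma/2}.$$
Let $W$ be a standard two-sided Brownian motion and $\mathcal R$ a two-sided three-dimensional Bessel process, both vanishing at $0$. At complex arguments, these symbols denote Poisson extensions to the upper half-plane. Set
$$Y(u)=u^2+W(u),\qquad Y^c(u)=u^2+W(u+i/4).$$

*Terminal energy:* The energy of the last Krylov vector is $a_{N-1}$.

**Theorem 1.** *Under* (1),
$$\begin{aligned}
N^{1-\gamma/2}a_{N-1}&\Rightarrow\mathcal N(0,1), && 1<\gamma<4/3,\\
a_{N-1}/\ell_0&\Rightarrow\arg\min Y^c, && \gamma=4/3,\\
a_{N-1}/\ell_0&\Rightarrow\arg\min Y, && \gamma>4/3.
\end{aligned}$$

The last limit is Chernoff's distribution, familiar from cube-root asymptotics in statistics [12]. The terminal energy thus acquires its localized-phase law well before the eigenstates localize.

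*Statistics of the last Lanczos coefficients:* For the Gaussian DOS of unit variance, the profile of Ref. [1] is $b_n^2=-\frac12\ln(n/N)$. Extrapolated to the end, it gives $b_{N-m}^2\approx m/(2N)$.

Let $\bar b_M=(b_{N-1}\cdots b_{N-M})^{1/M}$. We say that the *square-root law holds with slope $c_N$* if
$$\frac1M\sum_{m=1}^M\frac{|b_{N-m}-\sqrt{c_Nm}|}{\sqrt{c_NM}}\to0\quad\text{in probability}.$$
The other limits involve the weighted Chebyshev constant [13],
$$\operatorname{Ch}(Q)=\lim_{n\to\infty}\Big[\min_{p\text{ monic},\ \deg p=n}\ \sup_{y\in\mathbb R}|p(y)|e^{-n(Q(y)-\min Q)}\Big]^{1/n}.$$
For continuous $Q$ with $Q(y)/\ln|y|\to\infty$, this limit exists by submultiplicativity and lies in $(0,\infty)$.

**Theorem 2.** *Assume* (1) *and $\Lambda^6\le M\le N/\Lambda^{11}$.*

(a) *If $1<\gamma<4/3$, or if $M\gg N^{1/3}$, the square-root law holds with slope $1/(2N)$.*

(b) *If $\gamma>4/3$ and $M/M_0\to s\in(0,\infty)$, then $\bar b_M/\ell_0\Rightarrow\operatorname{Ch}(Y/s)$. At $\gamma=4/3$ the same holds with $Y^c$.*

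(c) *If $\gamma>4/3$ and $N^{1-\gamma/2}\ll M\ll N^{1/3}$, then*
$$\frac N{M^2}\,\bar b_M\Rightarrow\sqrt{2/\pi^3}\,\operatorname{Ch}(\mathcal R),$$
*and the limit is not deterministic.*

(d) *If $4/3<\gamma<2$ and $M/M_1\to s\in(0,\infty)$, then $\bar b_M/\ell_1\Rightarrow\operatorname{Ch}(\mathcal R(\cdot+i)/s)$.*

(e) *If $4/3<\gamma<2$ and $M\ll N^{1-\gamma/2}$, the square-root law holds with a random slope satisfying*
$$N^{3\gamma/2-1}c_N\Rightarrow1/(8\kappa).$$
*Here $\kappa>0$ is the second derivative of $\mathcal R(\cdot+i)$ at its minimizer. At $\gamma=4/3$ the law holds with $Nc_N\Rightarrow1/\kappa_c$, where $\kappa_c$ is defined likewise from $Y^c$.*

*In* (b)–(d), *$\ln(b_{N-m}/\bar b_M)$ is tight when $m$ is drawn independently and uniformly from $\{1,\dots,M\}$.*

For $\gamma>4/3$, the typical hopping at a distance of order $M$ from the end therefore has size
$$\begin{cases}\sqrt{M/N}, & M\gg N^{1/3},\\ M^2/N, & N^{1-\gamma/2}\ll M\ll N^{1/3},\\ \sqrt M\,N^{1/2-3\gamma/4}, & M\ll N^{1-\gamma/2}.\end{cases}$$
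The middle regime opens at $\gamma=4/3$, and the last one closes at $\gamma=2$.

*Temperature dependence:* Changing the temperature of the TFD state moves the Lanczos coefficients along the Toda flow [14]. This gives access to individual hoppings, including the last one.

**Theorem 3.** *Start from the TFD state with $\beta=\sqrt{8\pi}\,N^{2/3}h$, and let $1\le m=o(N^{1/3})$. Jointly for finitely many fixed intervals,*
$$\int_{h_1}^{h_2}\frac{2N}m\,b_{N-m}^2\,dh\Rightarrow u(h_2)-u(h_1).$$
*Here $u(h)=h$ for $1<\gamma<4/3$, and $u(h)=\arg\min_u[Y(u)-2hu]$ for $\gamma>4/3$.*

In the second case, $u$ is Groeneboom's pure jump process [15], which describes the shocks of the inviscid Burgers equation with white-noise initial data. Since $u(h)-h$ is stationary, the limit has mean $h_2-h_1$. The limiting measure thus reproduces the DOS value $m/(2N)$ on average, but all its mass sits at the shocks.

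*Log-variance of the Lanczos spectrum:* Let $\sigma_b$ be the empirical variance of $\ln(b_{2j-1}/b_{2j})$ over $1\le j\le(N-1)/2$, a diagnostic introduced in Ref. [16]. For the GOE, the independent $\chi$-distributed hoppings [5] give $\mathbb E\sigma_b=O(\Lambda/N)$. In the localized phase, Ref. [1] fitted a much more slowly decaying prefactor, proportional to $N^{-0.72}$.

**Theorem 4.** *Under* (1), *for every $\gamma>4/3$,*
$$\lim_{c\downarrow0}\ \limsup_{N\to\infty}\ \mathbb P(\sigma_b<cN^{-2/3})=0.$$

The asymptotic decay exponent therefore cannot exceed $2/3$. The proof uses only the last $O(N^{1/3})$ hoppings, which suggests that they cause the slow decay seen numerically.

*Conclusion and outlook:* The end of the Krylov chain is an extremal polynomial problem in the logarithmic potential of the spectrum. In the RP model this potential becomes rough at $\gamma=4/3$, which changes the terminal energy, the descent of the hoppings and their response to temperature.

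We have not determined the law of the single coefficient $b_{N-1}$ at fixed temperature, which requires finer control of $\chi'(E_j)$. Nor have we proved an upper bound matching Theorem 4. It would also be interesting to look for the $N^{1/3}$ layer in integrable many-body systems.

---

# Supplemental Material

Throughout, $c,C$ are positive constants, and $T$ denotes a random variable that is tight as $N\to\infty$. All may change from line to line.

## SM1: From spectral weights to Lanczos coefficients

This section is deterministic. A *window* is a sequence of triples $(E_*,\ell,M)$, where $\ell>0$ and $M$ is an integer with $M/\Lambda\to\infty$. Put
$$y_j=(E_j-E_*)/\ell,\qquad Q_j=(v_j-C_N)/M,$$
with a constant $C_N$ at our disposal. In the variable $y$, the orthonormal polynomials $p_m$ of $\nu$ have recurrence coefficients
$$\hat a_m=(a_{N-1-m}-E_*)/\ell,\qquad\hat b_m=b_{N-m}/\ell.$$
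We say that $\nu$ has the continuous *profile* $Q$ in this window if, for every fixed $r$:

- (P1) $\max_{|y_j|\le r}|Q_j-Q(y_j)|\to0$.
- (P2) $Q_j\ge|y_j|^{1/4}-C$ for all $j$ and all large $N$.
- (P3) The longest subinterval of $[-r,r]$ containing no $y_j$ has length $o(1/M)$.

Normalize $\min Q=0$. Write $\|p\|_\nu$ for the $L^2(\nu)$ norm and $\|p\|_Q=\sup_{\mathbb R}|p|e^{-MQ}$.

**Lemma 1.** *If $\nu$ has profile $Q$, then:*

(i) *$\|p\|_\nu=e^{o(M)}\|p\|_Q$, uniformly over real polynomials of degree at most $4M$.*

(ii) *$(\hat b_1\cdots\hat b_M)^{1/M}\to\operatorname{Ch}(Q)$ and $\max_{m\le M}\hat b_m=O(1)$.*

(iii) *If $Q$ has a unique minimizer $y_*$ and $m=o(M)$, then $\max_{0\le k\le m}|\hat a_k-y_*|\to0$.*

(iv) *If $Q=\kappa y^2/2$, then $M^{-1}\sum_{m\le M}|\hat b_m-\sqrt{m/(2\kappa M)}|\to0$.*

Part (iv), like SM5, adapts Simon's idea that exponential-scale norm estimates control averages of recurrence coefficients [17].

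*Proof.* (i) The function $Q$ inherits (P2). Chebyshev's bound gives $|p(y)|\le(2|y|)^{4M}\max_{[-1,1]}|p|$ for $|y|\ge1$. So, outside a fixed interval $[-r,r]$, both $|p(y)|e^{-MQ(y)}$ and $|p(y_j)|e^{-MQ_j}$ are at most $e^{-M}\|p\|_Q$. With (P1), this gives
$$\max_j|p(y_j)|e^{-MQ_j}\le e^{o(M)}\|p\|_Q.$$

For the converse, partition $[-r,r]$ into finitely many intervals on which $Q$ oscillates by at most $\epsilon$. Let $I$ be one on which $\|p\|_Q$ is attained. Remez's inequality [18] states that a polynomial of degree $n$, bounded by $1$ on a fraction $1-\alpha\ge1/2$ of $I$, is bounded by $e^{Cn\sqrt\alpha}$ on $I$. Hence
$$\{y\in I:\ |p(y)|\ge e^{-\epsilon M}\max\nolimits_I|p|\}$$
has measure at least $c_\epsilon>0$. This set consists of $O(M)$ intervals, so it contains some $y_j$ by (P3). Letting $\epsilon\downarrow0$ proves the converse bound.

There are only $N=e^{o(M)}$ points $y_j$, so the maximum and the $\ell^2$ norm agree up to $e^{o(M)}$. Taking $p=1$ shows that the normalizing constant of $\nu$ is also $e^{o(M)}$.

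(ii) The first claim follows from (3) and (i). For $\|p\|_\nu=1$, Jensen's inequality gives
$$\|fp\|_\nu\le\|f^kp\|_\nu^{1/k}.\tag{S1}$$
Take $f=y$, $k=M$ and $p=p_{m-1}$. Since $\|y^Mp\|_Q\le r^M\|p\|_Q$, we get $\hat b_m\le r+o(1)$.

(iii) By (i), $|p_k|\le e^{\epsilon M}$ on a small fixed neighbourhood of $y_*$. Chebyshev's bound then gives $|p_k(y)|\le e^{\epsilon M}[C_\epsilon(1+|y|)]^k$ everywhere. Here $\epsilon$ is arbitrary and $k=o(M)$. By (P1) and (P2), the integral of $(1+|y|)p_k^2\,d\nu$ outside any fixed neighbourhood of $y_*$ tends to zero. Now use $\hat a_k=\int yp_k^2\,d\nu$.

(iv) The proof of (i) also applies to the Gaussian measure proportional to $e^{-\kappa My^2}dy$, whose hoppings are $b^{\rm H}_m=\sqrt{m/(2\kappa M)}$. For that measure, multiplication by $y$ has norm at most $2b_n^{\rm H}$ on polynomials of degree less than $n$. Use (S1) with $k=\lfloor\epsilon M\rfloor$, compare the two $L^2$ norms, and let $\epsilon\downarrow0$. Uniformly for $\deg p\le m\le M$,
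$$\|yp\|_\nu\le(2b_m^{\rm H}+o(1))\|p\|_\nu.$$

Apply this to $p^\pm=n^{-1/2}\sum_{j=m-n+1}^m(\pm1)^jp_j$. Subtracting the two values of $\langle p^\pm,yp^\pm\rangle$ gives
$$\frac1n\sum_{j=m-n+2}^m\hat b_j\le b_m^{\rm H}+o(1).$$
Taking $n$ to be an arbitrarily small fraction of $M$, we find that $x_m=\hat b_m/b_m^{\rm H}$ has average at most $1+o(1)$ over $\epsilon M<m\le M$. By (3) and the comparison of norms, $\ln x_m$ has average $o(1)$ there. So the nonnegative quantity $x_m-1-\ln x_m$ has average $o(1)$. Together with the bound in (ii), this proves (iv). ∎

Part (ii) also bounds $M^{-1}\sum_{m\le M}|\ln\hat b_m|$, which gives the last assertion of Theorem 2 once the profiles are known.

## SM2: Logarithmic potential of the RP spectrum

Let $\rho$ be the standard Gaussian density, and define
$$U(w)=\int\ln|x-w|\,\rho(x)\,dx,\qquad G(w)=\int\frac{\rho(x)\,dx}{x-w},$$
$$\Xi(w)=\sum_i\ln|A_i-w|-NU(w),\qquad G_A(w)=\frac1N\sum_i\frac1{A_i-w}.$$
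The function $G$ and its derivatives extend boundedly to the closed upper half-plane, and $G(0)=i\sqrt{\pi/2}$. On the real line,
$$U'(E)=-\operatorname{Re}G(E)=e^{-E^2/2}\int_0^Ee^{x^2/2}dx.$$
Thus $U$ is even and increasing in $|E|$, with $U''(0)=1$ and $3/5\le U'(E)/E\le1$ on $[-1,1]$.

Put $t=N^{1-\gamma}/2$ and $\eta=\Lambda^4/N$. By contraction, the equation
$$\omega=E+i\eta+tG(\omega)$$
has a unique solution $\omega(E)$ in the upper half-plane. By symmetry $\omega(0)=i\Gamma$, where $\Gamma=\eta+(1+o(1))\ell_1$. On $[-1,1]$,
$$\operatorname{Im}\omega\asymp\Gamma,\qquad\omega'=1+O(t),\qquad\omega''=O(t).$$
Define
$$V(E)=NU_t(E)+\Xi(\omega(E)),\qquad U_t(E)=U(\omega)+\tfrac t2\operatorname{Re}[G(\omega)^2].$$
Differentiation gives $U_t'=-\operatorname{Re}G(\omega)$. Therefore
$$U_t'(0)=0,\qquad U_t''=U''+O(\Gamma).\tag{S2}$$

**Proposition 2.** *The following hold w.h.p.*

(a) *$\ln|\chi'(E_j)|=V(E_j)+O(\Lambda^5)$ whenever $|E_j|\le1$.*

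(b) *$V=NU+o(N)$ uniformly on $[-1,1]$. Every level outside $[-1,1]$ satisfies $|E_j|\le\Lambda$ and $\ln|\chi'(E_j)|\ge NU(1)-o(N)$.*

(c) *Every subinterval of $[-1,1]$ of length $C\Lambda^5/N$ contains a level.*

*Proof. Counting levels.* Add independent diagonal entries, with densities bounded by $1$, to any fixed symmetric matrix. The probability of finding at least $k$ eigenvalues in an interval $I$ is then at most $(N|I|)^k/k!$ [19]. Apply this conditionally on $B$.

W.h.p. $\|H\|\le\Lambda$. By a union bound, w.h.p. all gaps exceed $N^{-3}$ and every interval of length $1/N$ contains at most $\Lambda$ levels. Consequently, for $1/N\le y\le1$,
$$\ln\frac{|\chi(E_j+iy)|}{|\chi'(E_j)|}=\ln y+\frac12\sum_{k\ne j}\ln\Big(1+\frac{y^2}{(E_k-E_j)^2}\Big)=O(\Lambda^2+Ny\Lambda).\tag{S3}$$

*The diagonal part.* Bernstein's inequality on a polynomially fine net gives, w.h.p.,
$$|G_A(w)-G(w)|\le\frac\Lambda{\sqrt{N\operatorname{Im}w}},\qquad|\Xi(w)|\le\Lambda^2\sqrt N,\tag{S4}$$
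for $|\operatorname{Re}w|\le2\Lambda$ and $\eta/4\le\operatorname{Im}w\le1$. By Weyl's inequality, the ordered levels of $H$ and $A$ differ w.h.p. by at most $3\sqrt t$. These facts and (S3), with $y=\Lambda^{-2}$, prove (b), since $U(E+iy)\ge U(E)$.

Now fix $A$ satisfying (S4). Fix $E\in[-1,1]$ and put $z=E+i\eta$. The map $w\mapsto z+tG_A(w)$ preserves the closed disc around $\omega(E)$ of radius
$$r_N=C\Lambda t(N\Gamma)^{-1/2}=O(\Gamma/\Lambda).$$
It therefore has a fixed point $\hat\omega$ in that disc. Set
$$\Psi(w)=\sum_i\ln(A_i-w)+\frac{N(w-z)^2}{2t}.$$
On the disc, $\Psi'(w)=(N/t)[w-z-tG_A(w)]=O(Nr_N/t)$. Since $\operatorname{Re}\Psi(\omega(E))=V(E)$,
$$\operatorname{Re}\Psi(\hat\omega)=V(E)+O(\Lambda^2).\tag{S5}$$

*Adding the GOE part.* We use the method of characteristics of Refs. [9,10]. Let $H_\tau$ be symmetric matrix Brownian motion started at $A$, with entry variances $(1+\delta_{ij})\tau/N$, so that $H_t$ has the law of $H$. Put $\hat G=G_A(\hat\omega)$ and $\varrho=\operatorname{Im}\hat G\asymp1$, and define
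$$z_\tau=\hat\omega-\tau\hat G,\quad\eta_\tau=\operatorname{Im}z_\tau,\quad R=(H_\tau-z_\tau)^{-1},\quad\Delta=N^{-1}\operatorname{tr}R-\hat G.$$
Then $z_t=z$, $\Delta_0=0$ and $d\eta_\tau=-\varrho\,d\tau$. Itô's formula gives
$$d\Delta=-\frac{\operatorname{tr}(R^2dH)}N+\Delta\frac{\operatorname{tr}R^2}N\,d\tau+\frac{\operatorname{tr}R^3}{N^2}\,d\tau,\tag{S6}$$
$$d\ln\det(H_\tau-z_\tau)=\operatorname{tr}(R\,dH)+\Big[\frac N2\hat G^2-\frac N2\Delta^2-\frac{\operatorname{tr}R^2}{2N}\Big]d\tau.\tag{S7}$$

Stop when $|\Delta|$ first reaches $\varrho/\Lambda$. Until then,
$$N^{-1}\operatorname{tr}|R|^k\le(1+1/\Lambda)\varrho\,\eta_\tau^{1-k}\qquad(k\ge2).$$
The last term of (S6) thus integrates to $O(1/(N\eta_\tau))$, and the martingale has quadratic variation $O((N\eta_\tau)^{-2})$. Apply the exponential martingale inequality on each dyadic range of $\eta_\tau$. Outside an event of probability $e^{-c\Lambda^2}$,
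$$|\Delta_\tau|\le\frac{C\Lambda}{N\eta_\tau}+\Big(1+\frac1\Lambda\Big)\int_0^\tau\frac\varrho{\eta_\sigma}|\Delta_\sigma|\,d\sigma.$$
The Grönwall factor from $\sigma$ to $\tau$ is $(\eta_\sigma/\eta_\tau)^{1+1/\Lambda}\le e\,\eta_\sigma/\eta_\tau$. Hence
$$|\Delta_\tau|\le\frac{C\Lambda^2}{N\eta_\tau}\le C\Lambda^{-2},$$
and the process is not stopped before time $t$.

In (S7), the last two terms integrate to $O(1)$ and $O(\Lambda)$. The martingale has quadratic variation $O(\Lambda)$, so it is $O(\Lambda^2)$ outside an event of probability $e^{-c\Lambda^2}$. Since $Nt\hat G^2/2=N(\hat\omega-z)^2/(2t)$, equation (S5) yields
$$\ln|\chi(E+i\eta)|=V(E)+O(\Lambda^2),\qquad N^{-1}\operatorname{Im}\operatorname{tr}(H-z)^{-1}\ge c.$$
All these functions of $E$ are $O(N^2)$-Lipschitz, so a grid of mesh $N^{-3}$ makes both estimates uniform on $[-1,1]$.

The first estimate and (S3) give (a). If no level lies within distance $d\ge2/N$ of $E$, the counting bound makes the left side of the second estimate at most $C\eta\Lambda/d$. This gives (c). ∎

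**The basis state satisfies (1).** Remove the first row and column of $H$, and let $\mu_k$ be the eigenvalues of the minor. In its eigenbasis, the removed off-diagonal column has independent $\mathcal N(0,N^{-\gamma}/2)$ components $\xi_k$. W.h.p. $|\xi_k|\ge N^{-2-\gamma/2}$ for all $k$, $\sum\xi_k^2\le1$, and the gaps of the minor exceed $N^{-3}$. The Schur complement gives
$$E_j-H_{11}=\sum_k\frac{\xi_k^2}{E_j-\mu_k},\qquad|\psi_j(1)|^{-2}=1+\sum_k\frac{\xi_k^2}{(E_j-\mu_k)^2}.$$
Isolating the nearest $\mu_k$ in the first identity gives $|E_j-\mu_k|\ge N^{-C}$. The second then gives $|\psi_j(1)|\ge N^{-C}$.

**Corollary 3.** *Assume* (1) *and $\Lambda^6\le M\le N/\Lambda^{11}$. Let $\ell\to0$, and let $E_*\to0$ in probability. Suppose that either $\ell\asymp\sqrt{M/N}$, or $M=O(N^{1/3})$ and $N\ell\ge cM^2$. Suppose also that*
$$Q_N(y)=[V(E_*+\ell y)-C_N]/M$$
*converges in law, locally uniformly, to $Q$, and that w.h.p. $Q_N(y)\ge|y|^{1/4}-T$ wherever $|E_*+\ell y|\le1$. Then every subsequence has a further subsequence and a coupling on which $\nu$ almost surely has profile $Q$.*

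*Proof.* Apply Skorokhod's representation to $Q_N$, $T$, $E_*$ and the indicators of the events above. Proposition 2(a) and (1) give (P1), and give (P2) for $|E_j|\le1$. For the other levels, part (b) gives $Q_j\ge cN/M\gg(\Lambda/\ell)^{1/4}$. Part (c) gives (P3), because $M\Lambda^5/(N\ell)\to0$. ∎

Every window below meets these conditions on $\ell$. Lemma 1 then yields convergence in law along the full sequence.

## SM3: Gaussian and Brownian regimes

### The case $1<\gamma<4/3$

Here $\Gamma\sim\ell_1$. By (S4) and Cauchy's estimate,
$$\partial_E^2\,\Xi(\omega(E))=O(\Lambda N^{1/2}\Gamma^{-3/2})=o(N).$$
Thus $V''=N(U''+o(1))$ uniformly on $[-1,1]$. Moreover, $\omega'(0)=1+o(1)$ is real, and
$$V'(0)=-\omega'(0)\sum_i\frac{A_i}{A_i^2+\Gamma^2}.$$
The sum is centered, with variance asymptotic to $N\pi\rho(0)/(2\Gamma)\sim N^\gamma$. Its terms are bounded by $1/\Gamma=o(N^{\gamma/2})$, so Lindeberg's theorem applies. Hence $V$ has a critical point satisfying
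$$E_*=-(1+o(1))V'(0)/N,\qquad N^{1-\gamma/2}E_*\Rightarrow\mathcal N(0,1).$$

Since $U'(E)/E\ge3/5$, w.h.p. $V'(E)/(E-E_*)\ge N/2$ on $[-1,1]$. In the window $(E_*,\sqrt{M/N},M)$, we therefore have $Q_N\to y^2/2$ and $Q_N\ge y^2/4$. Lemma 1(iv) gives Theorem 2(a) in this case. With $M=\lceil\Lambda^6\rceil$, Lemma 1(iii) gives $a_{N-1}=E_*+o(\Lambda^3N^{-1/2})$, which proves the first line of Theorem 1.

### The case $\gamma\ge4/3$

Let $F_N$ be the empirical distribution function of the $A_i$, and $F$ its mean. The Komlós–Major–Tusnády theorem [20] provides a Brownian bridge $\mathbb B$ such that, w.h.p.,
$$\sup|N(F_N-F)-\sqrt N\,\mathbb B\circ F|\le C\Lambda.$$
Integrate by parts against $\ln|x-w|$. The region $|x|\le\Lambda$ costs another factor $O(\Lambda)$, and both processes have $L^1$ norm $o(1)$ in probability outside it. Uniformly for $|w|\le2$ and $\operatorname{Im}w\ge\eta/4$,
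$$\Xi(w)=\sqrt N\,X(w)+O(\Lambda^2),\qquad X(w)=\int[\ln|x-w|-U(w)]\sqrt{\rho(x)}\,\xi(dx),$$
where $\xi$ is white noise. Split $X(w)-X(0)=X_0(w)+X_1(w)$, with
$$X_0(w)=\sqrt{\rho(0)}\int\ln|1-w/x|\,\xi(dx).$$

The Fourier transform of $k(x)=\ln|x-w|-\ln|x-w'|$ has modulus $\pi|e^{i|p|w}-e^{i|p|w'}|/|p|$. So $\|k\|_2^2\le C|w-w'|$, and $\|k\|_2^2=\pi^2|w-w'|$ for real $w,w'$. It follows that
$$W(u)=\sqrt N\,X_0(\ell_0u)/M_0$$
is a standard two-sided Brownian motion. At complex arguments this formula gives its Poisson extension, because $\ln|1-w/x|$ is the Poisson integral of its boundary values.

To bound $X_1$, let $r=|w|+|w'|$. We have $|\sqrt{\rho(x)}-\sqrt{\rho(0)}|\le C\min(|x|,1)$, and $|k(x)|\le2|w-w'|/|x|$ for $|x|\ge2r$. Since $U$ is Lipschitz,
$$\operatorname{Var}[X_1(w)-X_1(w')]\le C(r^2|w-w'|+|w-w'|^2)\le Cr|w-w'|.$$
Use Gaussian tails on a polynomially fine net, and Kolmogorov's continuity estimate between its points. We obtain $\Xi(\ell_0\zeta)/M_0=\text{const}+W(\zeta)+\mathcal E(\zeta)$, where w.h.p.
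$$|\mathcal E(\zeta)-\mathcal E(\zeta')|\le C\Lambda N^{-1/6}\sqrt{(|\zeta|+|\zeta'|)|\zeta-\zeta'|}+C\Lambda^2/M_0.\tag{S8}$$

Thus, for $|u|\le1/\ell_0$,
$$\mathcal V(u):=V(\ell_0u)/M_0=\text{const}+q(u)+W(\zeta(u))+\mathcal E(\zeta(u)).\tag{S9}$$
Here $q(u)=N[U_t(\ell_0u)-U_t(0)]/M_0$ and $\zeta(u)=\omega(\ell_0u)/\ell_0$. By (S2),
$$q'(u)=2u[1+O(\Gamma+\ell_0^2u^2)],\qquad u^2/2\le q(u)\le2u^2.\tag{S10}$$
The curve $\zeta$ is $2$-Lipschitz and satisfies
$$\zeta(u)=u+i\theta+O(\theta\ell_0|u|),\qquad\theta=\Gamma/\ell_0.\tag{S11}$$
We have $\theta\to1/4$ at $\gamma=4/3$, and $\theta\to0$ for $\gamma>4/3$.

Brownian motion in any dimension obeys the standard almost sure bound
$$|W(u+x)-W(u)|\le T(1+|u|)^{0.1}\max(|x|^{0.45},|x|^{0.6}).\tag{S12}$$
Together with (S8) and (S9), it gives
$$|\mathcal V(u)-\mathcal V(0)-q(u)|\le T(1+|u|).\tag{S13}$$

If $M\gg M_0$, then (S10) and (S13) give the profile $y^2$ in the window $(0,\sqrt{2M/N},M)$. Lemma 1(iv) completes Theorem 2(a).

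If $M/M_0\to s$, then (S8)–(S13) give the profile $Y/s$ in the window $(0,\ell_0,M)$, or $Y^c/s$ at $\gamma=4/3$. Lemma 1(ii) gives Theorem 2(b). The minimizers are unique by Lemmas 4 and 6 below, so Lemma 1(iii) completes Theorem 1.

### Proof of Theorem 3

The TFD state replaces $V(E)$ by $V(E)-\beta E/2$, up to a constant. In the window $(0,\ell_0,\lfloor M_0\rfloor)$, this adds $-2hu$ to the profile. The untilted profile is $Y$ for $\gamma>4/3$. It is $u^2$ for $\gamma<4/3$, since the critical point found above is then $o(\ell_0)$.

The proof of Corollary 3 still applies: the quadratic lower bounds absorb the linear term, and $|\beta E_j|=o(N)$ for all levels. The tilted minimizer is almost surely unique, by the argument in Lemma 4. Lemma 1(iii) gives, jointly for finitely many $h$,
$$\frac1{m\ell_0}\sum_{k=1}^ma_{N-k}\Rightarrow u(h).$$
The measure $\nu$ depends on $\beta$ through the factor $e^{\beta E}$. The Toda equations [14] therefore give
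$$\partial_\beta\sum_{k=1}^ma_{N-k}=b_{N-m}^2.$$
Integrate, and use $\ell_0/(\sqrt{8\pi}N^{2/3})=1/(2N)$. ∎

## SM4: Structure near the Brownian minimum

Let $u_*=\arg\min Y$. Define
$$Y_\delta(y)=\delta^{-1/2}[Y(u_*+\delta y)-Y(u_*)],$$
and define $W_\delta$ likewise, with the same centre $u_*$.

**Lemma 4.** *The minimizer is almost surely unique. On $[-1,1]$, the law of $Y_1$ is absolutely continuous with respect to that of $\mathcal R$. For a random $c_*>0$,*
$$Y(u_*+x)-Y(u_*)\ge c_*\max(|x|^{0.55},x^2).\tag{S14}$$
*As $\delta\to0$, $(Y_\delta,W_\delta)\Rightarrow(\mathcal R,\mathcal R)$ locally uniformly, and with tight $T$,*
$$Y_\delta(y)\ge|y|^{0.4}-T,\qquad|W_\delta(y+x)-W_\delta(y)|\le T(1+|y|)^{0.2}(1+|x|)^{0.7}.\tag{S15}$$

*Proof.* By Cameron–Martin, the increments of $Y$ on $[-n,n]$ have a law equivalent to Wiener measure. Under Wiener measure, the minimum is unique. Given its position, the two sides are independent Brownian meanders, whose laws are absolutely continuous with respect to the Bessel law [21]. Since $Y\to\infty$ at infinity, letting $n\to\infty$ proves the first two claims.

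Almost surely, $\mathcal R(x)\ge|x|^{0.55}$ for small $|x|$, and $\mathcal R(x)\ge|x|^{0.45}$ for large $|x|$ [22]. The first bound, uniqueness and the quadratic growth of $Y$ give (S14).

By Blumenthal's zero–one law and reverse martingale convergence, the laws of $Y_1$ and $\mathcal R$ on $[-\sqrt\delta,\sqrt\delta]$ approach each other in total variation. We may thus couple so that, with probability tending to one, $Y_\delta=\mathcal R$ on $|y|\le\delta^{-1/2}$. On that range,
$$W_\delta(y)-Y_\delta(y)=-\sqrt\delta\,(2u_*y+\delta y^2)$$
is bounded by $T$, and it tends to zero locally uniformly. This proves the convergence. It also proves (S15) within that range, using (S12) in three dimensions.

For $|y|>\delta^{-1/2}$, (S14) gives
$$Y_\delta(y)\ge c_*\delta^{0.05}|y|^{0.55}\ge c_*|y|^{0.45}.\tag{S16}$$
If $y$ or $y+x$ lies outside the range, then $\delta^{-0.05}\le[(1+|y|)(1+|x|)]^{0.1}$. The second bound in (S15) then follows from (S12). ∎

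**Lemma 5.** *Let $\gamma>4/3$, $\delta\to0$, $M_0\sqrt\delta\ge\Lambda^6$ and $\theta/\delta\to\vartheta\in\{0,1\}$. For a suitable random constant,*
$$\mathcal V_\delta(y):=\delta^{-1/2}[\mathcal V(u_*+\delta y)-\mathrm{const}]\Rightarrow\mathcal R(y+i\vartheta)$$
*locally uniformly, and w.h.p. $\mathcal V_\delta(y)\ge\frac13|y|^{0.4}-T$ on its domain. If $\vartheta=1$, the first two derivatives converge as well.*

*Proof.* Put $x=\delta y$, $u=u_*+x$ and $w=(\zeta(u)-u)/\delta$. By (S9),
$$\mathcal V_\delta(y)=Y_\delta(y)+[W_\delta(y+w)-W_\delta(y)]+e(x)/\sqrt\delta,$$
where $e(x)$ is the increment of $q(u)-u^2+\mathcal E(\zeta(u))$ from $u_*$ to $u$.

By (S11), $w$ is bounded and tends to $i\vartheta$ locally uniformly in $y$. Integrating (S15) against the Poisson kernel bounds the bracket by $T(1+|y|)^{0.2}$. The same growth bound shows that $W_\delta\Rightarrow\mathcal R$ locally uniformly in the closed upper half-plane.

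For $|x|\le N^{1/6}$, (S8) and (S10) give
$$|e(x)|\le T\Lambda N^{-1/6}\max(|x|^{1/2},x^2)+C\Lambda^2/M_0.$$
Use $|x|^{1/2}\le N^{0.05}|x|^{0.55}+N^{-1/2}$ and (S14). Then
$$|e(x)|/\sqrt\delta\le o(1)[1+Y_\delta(y)]$$
uniformly, in probability. This proves the convergence, and the lower bound on this range. For $|x|>N^{1/6}$, (S13) gives $\mathcal V_\delta(y)\ge x^2/(3\sqrt\delta)\ge|y|^{1/2}/3$ w.h.p.

If $\vartheta=1$, consider $\delta^{-1/2}(W+\mathcal E)(u_*+\delta w)$ as a function of $w$. It is harmonic, being a rescaling of $\Xi$. Up to a constant, it converges to $\mathcal R(w)$ locally uniformly in $\operatorname{Im}w>1/2$, so its derivatives converge too. The curve $(\zeta(u_*+\delta y)-u_*)/\delta$ tends to $y+i$ in $C^2_{\rm loc}$. The first two derivatives contributed by $q$ are $O(T\sqrt\delta)$ on compact sets. ∎

**Proof of Theorem 2(c) and (d).** For (c), take $\delta=(M/M_0)^2$. Then $\theta/\delta\asymp N\Gamma/M^2\to0$, and the window $(\ell_0u_*,\ell_0\delta,M)$ has profile $\mathcal R$. Apply Lemma 1(ii), noting that $\ell_0\delta=\sqrt{2/\pi^3}\,M^2/N$.

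Chebyshev's lower bound for monic polynomials gives
$$\operatorname{Ch}(\mathcal R)\ge\tfrac r2\exp\big(-\max\nolimits_{[-r,r]}\mathcal R\big).$$
For every $r$, this maximum is below $1$ with positive probability. The limit is therefore unbounded, and so is not deterministic.

For (d), take $\delta=\ell_1/\ell_0=(M_1/M_0)^2$. Then $\theta/\delta\to1$, and the window $(\ell_0u_*,\ell_1,M)$ has profile $\mathcal R(\cdot+i)/s$. ∎

**Lemma 6.** *Almost surely, each of $\mathcal R(\cdot+i)$ and $Y^c$ has a unique minimizer, with positive second derivative there.*

*Proof.* Both functions are smooth and tend to $+\infty$, by the bounds above. Let $\phi$ be a smooth, even, unimodal bump supported in $[-1,1]$. Let $\phi_1,\phi_2$ be its translates centered at $2$ and $5$. The even function $\phi(y+i)$ has strictly negative derivative for $y>0$. Hence
$$\Phi(y)=(\phi_1(y+i),\phi_2(y+i))$$
is injective, and $\Phi'$ never vanishes.

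Given $W$ or $\mathcal R$ outside $(1,6)$, the law inside is absolutely continuous with respect to a Brownian bridge. Such a bridge equals $\xi_1\phi_1+\xi_2\phi_2$ plus an independent remainder, where $\xi$ is a nondegenerate Gaussian vector. It suffices to prove the claim for $f+\xi\cdot\Phi$, for a fixed smooth $f$ tending to $+\infty$ and Lebesgue-almost every $\xi$.

The function $\xi\mapsto\min(f+\xi\cdot\Phi)$ is concave, hence differentiable almost everywhere. Each minimizer $y$ provides a supergradient $\Phi(y)$, so the minimizer is unique at points of differentiability. Since $\Phi'\ne0$, the set $\{(y,\xi):f'(y)+\xi\cdot\Phi'(y)=0\}$ is a smooth surface. Sard's theorem, applied to its projection onto $\xi$, shows that all critical points are nondegenerate for almost every $\xi$. ∎

**Proof of Theorem 2(e).** Take $\delta=\ell_1/\ell_0$, and pass to a coupling on which the convergence in Lemma 5 is almost sure and $T$ stays bounded. By Lemma 6, the minimizer $y_N$ of $\mathcal V_\delta$ converges, and $\mathcal V_\delta''(y_N)\to\kappa$. For large $N$ and a random $c>0$,
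$$\mathcal V_\delta(y_N+x)-\mathcal V_\delta(y_N)\ge c\min(x^2,|x|^{0.4}).$$
Let $E_*$ be the corresponding minimizer of $V$. In the window $(E_*,\ell_1\sqrt{M/M_1},M)$, we get $Q_N\to\kappa y^2/2$ and $Q_N\ge c\min(y^2,|y|^{0.4})$. Lemma 1(iv) gives the square-root law with
$$c_N=\frac1{2V''(E_*)}\sim\frac{\ell_1^2}{2\kappa M_1}=\frac{N^{1-3\gamma/2}}{8\kappa}.$$

At $\gamma=4/3$, (S9) and the same harmonicity argument give $\mathcal V-\text{const}\Rightarrow Y^c$ in $C^2_{\rm loc}$. Repeating the proof with $\ell_0,M_0$ and (S13) gives $c_N\sim\ell_0^2/(2\kappa_cM_0)=1/(\kappa_cN)$. ∎

## SM5: Lower bound on the log-variance

We show that, at some scale, $Y$ confines the polynomials to two narrow wells, and that this forces the hoppings to oscillate.

*Finding two wells.* Fix a small $d>0$ and put $S=[0,d]\cup[1,1+d^2]$. Write $\|p\|_S=\max_S|p|$. Let $g$ be the Green function of $\mathbb C\setminus S$ with pole at infinity. It is continuous, vanishes on $S$ and grows logarithmically. The Bernstein–Walsh inequality [13] states that $|p(y)|\le\|p\|_Se^{g(y)\deg p}$.

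Call $Q$ *confining* if $Q\le1$ on $S$ and $Q\ge4g-1$ on $\mathbb R$. The process $\mathcal R$ is confining with positive probability. Indeed, by the support theorem it can meet these conditions on $[-3,3]$ and be arbitrarily large at $\pm3$. From there it stays above $4g$ with positive probability, by the Markov property and its rate of escape [22].

Brownian scaling is ergodic. So, almost surely, $\delta^{-1/2}\mathcal R(\delta\,\cdot)$ is confining for infinitely many $\delta=2^{-k}$. By Lemma 4, the same holds for $Y_\delta$ restricted to $|y|\le1/\delta$, and (S16) covers the remaining $y$. Almost surely, therefore, $Y_\delta$ is confining for some random $\delta\in(0,1)$.

Work on a coupling from Corollary 3 where $\nu$ has profile $Y$ in the window $(0,\ell_0,\lfloor M_0\rfloor)$. It then has profile $Y_\delta$ in the window $(\ell_0u_*,\ell_0\delta,M)$, with $M=\lfloor M_0\sqrt\delta\rfloor$. For large $N$, Lemma 1(i) and Bernstein–Walsh give
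$$e^{-2M}\|p\|_S\le\|p\|_\nu\le e^{2M}\|p\|_S\qquad(\deg p\le4M).\tag{S17}$$

*Constraints on the hoppings.* From now on, $c,C$ do not depend on $d$. Equations (S1) and (S17) give $\|fp_m\|_\nu\le e^4\|f\|_S$ for $m\le M$ and $\deg f\le3$. Taking matrix elements of $f=y$, $y(y-1)$ and $y^2(y-1)$, we obtain
$$\hat b_m\le C,\qquad\hat b_m\hat b_{m+1}\hat b_{m+2}\le Cd^2,\tag{S18}$$
$$\hat b_m|\hat a_{m-1}+\hat a_m-1|\le Cd,\qquad\hat b_m\hat b_{m+1}|\hat a_{m-1}+\hat a_m+\hat a_{m+1}-1|\le Cd^2.\tag{S19}$$
If $\hat b_m,\hat b_{m+1}\ge d^{0.9}$, then (S19) forces $\hat a_m=1+O(d^{0.1})$ and $\hat a_{m+1}=O(d^{0.1})$. For small $d$, this cannot hold at both $m$ and $m+1$. Among any three consecutive hoppings, one is therefore below $d^{0.9}$.

Let $\mu$ spread mass $2/3$ uniformly on the first interval of $S$ and mass $1/3$ on the second. For every complex $z$,
$$\int\ln|y-z|\,d\mu(y)\ge\tfrac23\ln d-C.$$
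So monic polynomials of degree $M$ have $\|p\|_S\ge(cd^{2/3})^M$. By (3) and (S17),
$$\hat b_1\cdots\hat b_M\ge(cd^{2/3})^M.\tag{S20}$$

*Oscillation.* Put $L=\ln(1/d)$, $x_m=-L^{-1}\ln\hat b_m$ and $\Sigma_m=x_m+x_{m+1}+x_{m+2}$. By (S18), $x_m\ge-C/L$ and $\Sigma_m\ge2-C/L$. By (S20), the average of $\Sigma_m$ is at most $2+C/L+o(1)$. Markov's inequality gives $|\Sigma_m-2|\le0.01$ for all but $O(M/L)$ indices.

Divide the indices into blocks of six, each consisting of three pairs $(b_{2j-1},b_{2j})$. If $d$ is small enough, at least $M/12$ blocks have all four of their triple sums within $0.01$ of $2$.

Label such a block $x_1,\dots,x_6$, and put $D_k=x_{2k-1}-x_{2k}$. Its three log-ratios are $LD_1,LD_2,LD_3$. Since $|x_{k+3}-x_k|\le0.02$, the differences
$$D_1-D_2,\qquad D_3-D_1,\qquad D_2-D_3$$
lie within $0.07$ of $3x_1-2$, $3x_2-2$ and $3x_3-2$, respectively. One of $x_1,x_2,x_3$ exceeds $0.9$, so two of the log-ratios differ by more than $L/2$. The block thus contributes at least $L^2/8$ to the sum of squared deviations from any constant.

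Summing over these blocks gives
$$\sigma_b\ge\frac2N\cdot\frac M{12}\cdot\frac{L^2}8.$$
Hence $\liminf N^{2/3}\sigma_b>0$ almost surely on the coupling. Every subsequence has a further subsequence with such a coupling, so $1/(N^{2/3}\sigma_b)$ is tight. This proves Theorem 4. ∎
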